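# Maxmin Participatory Budgeting with Few Distinct Votes: An Asymptotically Tight Exponent under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In Participatory Budgeting (PB), voters decide which projects a common budget should fund. The maxmin rule (MPB) maximizes the money spent on the approved projects of the worst-off voter. For $m$ projects, budget $b$, and a constant number $\hat n$ of distinct votes, Sreedurga, Bhardwaj, and Narahari solve MPB by dynamic programming in about $mb^{\hat n}$ steps. We prove that this exponent is asymptotically optimal under the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$ there is a $k$ such that, for every sufficiently large constant $\hat n$, time $b^{(1-\varepsilon)\hat n}2^{o(m)}$ is impossible, even if every vote fits within the budget and every project is approved by exactly $k$ voters. Under the same hypothesis, we obtain asymptotically tight exponents for the scalable limit, for approximation schemes, and for the leximin and Nash rules. The case $k=2$ is different. There we lower the exponent to $0.8\hat n+O(1)$, and we show that it remains linear in $\hat n$ under the Exponential Time Hypothesis (ETH).

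## 1 Introduction

Participatory budgeting (PB) asks a community to choose among costly projects subject to a spending limit. In the indivisible, approval-based model, each project is funded fully or not at all, and each voter reports the projects she supports. We take the utility of a voter to be the money spent on those projects.

Sreedurga et al. [2022] studied the egalitarian rule for this model, Maxmin Participatory Budgeting (MPB). They proved it strongly NP-hard and then looked for tractable cases. Their main parameter is the number $\hat n$ of distinct votes, which is small when the electorate consists of a few like-minded groups. For constant $\hat n$, they gave a dynamic program with a stated running time of $O(m\hat n b^{\hat n}\log b)$. They also introduced the *scalable limit* $\delta$, the largest cost after common factors are removed, and obtained polynomial time when both parameters are constant.

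It is not evident that the exponent has to grow with $\hat n$. For example, consider a city with twenty districts, whose residents approve exactly the projects that serve their district. If each project serves one district, a target utility can be tested in $O(mb)$ steps: find the cheapest way to reach it in each district, and add up the costs. Now suppose that some projects, such as bus lines, serve a few districts at once. Each project is still described by one number, which all its supporters receive. We ask whether this structure allows a substantial saving over the dynamic program.

**Contributions and Outline.** To our knowledge, the best previous lower bound on the exponent for MPB excludes only time $b^{1-\varepsilon}2^{o(m)}$. It holds under SETH, because MPB with one voter contains Subset Sum [Sreedurga et al., 2022; Abboud et al., 2022]. Much more is known for general integer programs and multidimensional knapsack problems [Fomin et al., 2016; Doron-Arad et al., 2024]. In particular, Bringmann et al. [2026] proved tight SETH bounds for Vector Subset Sum and several scheduling problems, and a tight ETH bound for Bin Packing. In those problems, an item either has unrelated values in different coordinates or can be assigned to one of several machines. MPB offers neither freedom, and Section 4 shows that this restriction can be exploited.

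Our main result is that, under SETH, the best exponent of $b$ for MPB is $(1-o(1))\hat n$ (Section 3). It follows from an unconditional reduction that encodes $\nu$ Boolean variables using $\hat n$ voters and costs of only about $\nu/\hat n$ bits. The bound extends to the scalable limit, to approximation schemes, and to other inequality-averse rules. In Section 4, we give a faster algorithm for the case where each project appears in at most two distinct votes.

The reduction borrows two ideas. From Abboud et al. [2022], we take the use of Behrend's [1946] construction to check consistency, and the counting gadget that selects one item from each group. From Bringmann et al. [2026], we take the idea of spreading the variables over several sums and reusing a digit position for several checks.

The new difficulty is that a digit intended for one voter also reaches every other supporter of the project. Giving simultaneous checks disjoint sets of voters would waste most of the digits, and so lose a constant factor in the exponent. We instead arrange the variables so that, in each digit position, all unwanted contributions fall on the *same* few voters (Lemma 1). Every other voter then performs a useful check in that position.

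The bound has two limitations. It is asymptotic in $\hat n$, so it does not determine the exponent for any particular small number of votes. Also, the number of supporters per project depends on $\varepsilon$, although not on $\hat n$.

## 2 Notations

An instance has voters $[n]=\{1,\dots,n\}$, a set $P$ of $m$ projects with positive integer costs $c(p)$, a budget $b$, and votes $A_1,\dots,A_n\subseteq P$, of which $\hat n$ are distinct. Voter $i$ is a *supporter* of $p$ if $p\in A_i$. A set $S\subseteq P$ is *feasible* if its total cost $c(S)$ is at most $b$, and a feasible vote is a *knapsack vote*. The utility of voter $i$ is $u_i(S)=c(S\cap A_i)$. The scalable limit is
$$\delta=\frac{\max_p c(p)}{\gcd(c(p_1),\dots,c(p_m),b)}.$$

**Definition 1 (MPB).** The MPB rule selects the feasible sets $S$ that maximize $\min_i u_i(S)$. We denote the maximum by $OPT$. The *decision version* asks whether $OPT\ge s$ for a given score $s$.

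Our hard instances have the following form.

**Definition 2 (Regular Instances).** An instance is *$k$-regular* if every project has exactly $k$ supporters and the votes are pairwise distinct knapsack votes. A set $S$ is *perfect* if $u_i(S)=kb/n$ for every voter $i$.

In a $k$-regular instance, we have $\hat n=n$, $\delta\le b$, and $\sum_i u_i(S)=k\,c(S)$. Thus a perfect set costs exactly $b$, and $OPT\ge kb/n$ holds if and only if a perfect set exists.

**Definition 3 (Budget Exponent).** Let $e_k(n)$ be the infimum of all $x\ge0$ for which the existence of a perfect set in $k$-regular instances with $n$ voters can be decided in time $O(b^x2^{o(m)})$. The algorithm and the hidden terms may depend on $k$ and $n$.

For comparison, we recall the dynamic program in a convenient form. It processes the projects one at a time. For each utility vector in $\{0,\dots,b\}^{\hat n}$, it stores the least cost of a feasible set with that vector. For constant $\hat n$, this takes $O(mb^{\hat n})$ arithmetic operations. Hence $e_k(n)\le n$.

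We reduce from constraint satisfaction. A *$(k,q,\Delta)$-CSP* has $\nu$ variables with values in $\{0,\dots,q-1\}$ and a nonempty list of constraints. Each constraint involves between $1$ and $k$ variables, and each variable is involved in at most $\Delta$ constraints. Define
$$\sigma_k=\sup_{q\ge2,\ \Delta\ge1}\ \inf\{\alpha\ge 0:\ \text{satisfiability of }(k,q,\Delta)\text{-CSPs is decidable in time }O(q^{\alpha\nu})\}.$$
Exhaustive search gives $\sigma_k\le1$.

ETH states that, for some $\alpha>0$, 3-SAT on $\nu$ variables has no $O(2^{\alpha\nu})$-time algorithm. SETH states that, for every $\varepsilon>0$, there is a $k$ for which $k$-SAT has no $O(2^{(1-\varepsilon)\nu})$-time algorithm [Impagliazzo and Paturi, 2001]. We use the following known result.

**Sparsification Lemma** [Impagliazzo et al., 2001; Calabro et al., 2006]. *For every $k$ and $\gamma>0$ there is a $\Delta$ with the following property. In time $2^{\gamma\nu}\mathrm{poly}(\nu)$, a $k$-CNF formula on $\nu$ variables can be written as a disjunction of at most $2^{\gamma\nu}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.*

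## 3 Maxmin PB: Lower Bounds

We first prove three lemmas and combine them into a reduction. We then derive the lower bounds for a constant number of distinct votes, followed by their extensions.

### 3.1 Building Blocks

The first lemma decides where each variable is stored. In the reduction, $H(C)$ will be the set of supporters of the projects that represent constraint $C$. The index $w$ will be a digit position, and $R_w$ will be the set of voters whose digit in that position is free of interference.

**Lemma 1.** *Let $k,q,\Delta,n,g$ be positive integer constants with $r=n-k-k\Delta\ge1$. Given a $(k,q,\Delta)$-CSP, we can compute in polynomial time*

- *a label $H(C)\subseteq[n]$ of size $k$ for each constraint $C$,*
- *sets $R_1,\dots,R_L\subseteq[n]$ of size $r$, where $L\le \nu/(gr)+O(\sqrt\nu)$, and*
- *a partition of the variables into possibly empty blocks $B_{w,i}$, for $w\in[L]$ and $i\in R_w$, each of size at most $g$,*

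*such that*
$$H(C)\cap R_w=\{i\}\quad\text{whenever $C$ involves a variable of }B_{w,i}.\tag{1}$$

*Proof.* Call two variables *neighbors* if they share a constraint. Each variable has at most $\kappa=k\Delta$ neighbors. Let $V=[n-k]$, and call the remaining $k$ voters *spare*.

Each variable $x$ draws a color $\chi(x)\in V$ and a linear order $\pi_x$ of $V$. All draws are uniform and independent. Form a set $J(x)$ by taking the colors of the neighbors of $x$, other than $\chi(x)$, and adding elements of $V\setminus\{\chi(x)\}$ in the order $\pi_x$ until the set has size $\kappa$. The *type* of $x$ is the pair $(\chi(x),J(x))$.

There are $M=r\binom{n-k}{\kappa}$ possible types. Permutations of $V$ preserve the distribution of the draws and act transitively on the types. So the type of each variable is uniformly distributed. Let $\nu_\tau$ be the number of variables of type $\tau$, and put
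$$\Psi=\sum_\tau\Big(\nu_\tau-\frac{\nu}{M}\Big)^2=\sum_{x,y}\Big(\mathbf 1[x\text{ and }y\text{ have the same type}]-\frac1M\Big).$$
If $x$ and $y$ are at distance at least three in the neighbor graph, their types are independent, and their term has expectation zero. At most $(\kappa+1)^2\nu$ ordered pairs remain. Therefore $\mathbb E[\Psi]\le(\kappa+1)^2\nu$.

Each term depends on a constant number of draws, so conditional expectations of $\Psi$ can be computed in polynomial time. Fix the draws one at a time without increasing the conditional expectation. This yields an outcome with
$$\nu_\tau\le \nu/M+(\kappa+1)\sqrt\nu\qquad\text{for every type }\tau.$$

Let $\lambda=\lceil(\nu/M+(\kappa+1)\sqrt\nu)/g\rceil$. Split the variables of each type into $\lambda$ blocks of size at most $g$. Create a position $w=(J,j)$ for each $\kappa$-subset $J\subseteq V$ and each $j\in[\lambda]$. Set $R_w=V\setminus J$, and let $B_{w,i}$ be the $j$-th block of type $(i,J)$. The number of positions is
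$$L=\lambda\binom{n-k}{\kappa}\le\frac{\nu}{gr}+O(\sqrt\nu).$$

Finally, let $H(C)$ consist of the colors of the variables of $C$, padded to size $k$ with spare voters. Suppose that $C$ involves $x\in B_{w,i}$, where $w=(J,j)$. Then $i=\chi(x)\in H(C)$. Every other member of $H(C)$ is spare or belongs to $J(x)=J$, and so lies outside $R_w$. This proves (1). ∎

The second lemma lets one equation certify that several assignments agree. It is Behrend's construction, as used by Abboud et al. [2022], and we include the proof for completeness.

**Lemma 2.** *Fix $q\ge2$ and $\Delta\ge1$, and let $g=a^2$ for an integer $a\ge2$. There is an explicit map $\varphi:\{0,\dots,q-1\}^g\to\{0,\dots,U-1\}$, with $U\le q^{g+O(\sqrt g\log g)}$, such that for all $0\le\ell\le\Delta g$,*
$$\sum_{j=1}^{\ell}\varphi(\xi_j)=\ell\,\varphi(\xi_0)\iff \xi_j=\xi_0\text{ for all }j\in[\ell].$$

*Proof.* Group the entries of $\xi$ into $a$ groups of size $a$. This identifies $\xi$ with a vector $z\in\{0,\dots,q^a-1\}^a$. Put $\beta=\Delta gq^a$, $U=aq^{2a}\beta^a$, and
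$$\varphi(\xi)=\sum_{h=1}^{a}z_h\beta^{h-1}+\|z\|_2^2\,\beta^a.$$
Suppose that the equation holds, and let $z^{(j)}$ be the vector of $\xi_j$. Neither side produces a carry in its lowest $a$ digits in base $\beta$. Hence
$$\sum_{j=1}^{\ell} z^{(j)}=\ell z^{(0)}\qquad\text{and}\qquad\sum_{j=1}^{\ell}\|z^{(j)}\|_2^2=\ell\|z^{(0)}\|_2^2.$$
Expanding the squares gives $\sum_{j=1}^{\ell}\|z^{(j)}-z^{(0)}\|_2^2=0$. The converse is immediate. ∎

The third lemma converts individual utility targets into a common one, without adding voters.

**Lemma 3.** *Let $n\ge2k$ be constants, and let $P_0$ be a set of projects with exactly $k$ supporters each. Let $t_1,\dots,t_n$ be nonnegative integers whose sum is divisible by $k$. Let $\Lambda\ge\max\{1,c(P_0),t_1,\dots,t_n\}$ be an integer.*

*In polynomial time, we can add $\binom nk$ projects to obtain a $k$-regular instance with budget $b=\binom nk(5n+2)\Lambda$. This instance has a perfect set if and only if some $S_0\subseteq P_0$ satisfies $u_i(S_0)=t_i$ for all $i$.*

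*Proof.* Write $\mathbf 1_H$ for the indicator vector of $H\subseteq[n]$. We first find integers $z_H$, indexed by the $k$-subsets of $[n]$, such that
$$\sum_Hz_H\mathbf 1_H=t\qquad\text{and}\qquad|z_H|\le5n\Lambda.$$
Let $T=\sum_it_i$ and $y=t-(T/k)\mathbf 1_{[k]}$. The entries of $y$ sum to zero, and $\|y\|_1\le2T$. Thus
$$t=\frac Tk\,\mathbf 1_{[k]}+\sum_{i=2}^n y_i\big(\mathbf 1_{F_i\cup\{i\}}-\mathbf 1_{F_i\cup\{1\}}\big),$$
where $F_i$ is any $(k-1)$-subset of $[n]\setminus\{1,i\}$. The absolute values of the coefficients sum to at most $5T\le5n\Lambda$, as required.

Put $Y=(5n+2)\Lambda$. For each $k$-subset $H$, add a project with supporters $H$ and cost $Y-z_H\ge2\Lambda$. Together, the new projects give voter $i$ utility $s-t_i$, where
$$s=\binom{n-1}{k-1}Y=\frac{kb}{n}.$$
They also make the votes pairwise distinct. Moreover, $c(A_i)\le s+\Lambda\le2s\le b$. So the instance is $k$-regular.

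If a set omits a new project, each supporter of that project has utility at most $s-2\Lambda+c(P_0)<s$. A perfect set therefore contains all the new projects. A set that contains them all is perfect exactly when its part in $P_0$ gives each voter $i$ utility $t_i$. ∎

### 3.2 The Reduction

**Theorem 1.** *Fix $k,q\ge2$, $\Delta\ge1$, and $\gamma\in(0,1)$. For every sufficiently large constant $n$, a $(k,q,\Delta)$-CSP with $\nu$ variables can be transformed, in time $q^{2\gamma\nu+O(\sqrt\nu)}$, into a list of at most $q^{2\gamma\nu+O(\sqrt\nu)}$ PB instances such that:*

*(a) each instance is $k$-regular, has $n$ voters and $O(\nu)$ projects, and has budget*
$$b\le q^{(1+4\gamma)\nu/n+O(\sqrt\nu)};$$

*(b) the CSP is satisfiable if and only if some instance in the list has a perfect set.*

*Proof.* Let $r=n-k-k\Delta$, and take $n$ large enough that $n-r\le\gamma r$. In particular, $n\ge2k$. Next, choose a square $g$ large enough that, with $U$ as in Lemma 2,
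$$Q:=2n\Delta gU\le q^{(1+\gamma)g}\qquad\text{and}\qquad \Delta/g\le\gamma/n.\tag{2}$$
These numbers are constants. Apply Lemma 1 with them. When we apply $\varphi$ to an assignment of a block, we first pad the assignment with zeros to length $g$.

**Bundles.** Partition the constraints of each label into *bundles* of size $g$, with at most one smaller bundle per label. Call the bundles $G_1,\dots,G_K$, and let $H_j$ be the label of $G_j$. There are at most $\Delta\nu$ constraints, so (2) gives
$$K\le\frac{\gamma\nu}{n}+\binom nk.\tag{3}$$

A bundle *touches* a block if one of its constraints involves a variable of that block. Each bundle touches at most $kg$ blocks, and each block is touched by at most $\Delta g$ bundles. For each touched block $B$, choose one of the bundles touching it as its *leader*, and let $\ell_B$ be the number of the other bundles touching it. For an untouched block, put $\ell_B=0$.

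**Projects.** For each bundle $G_j$, consider the assignments $\xi$ to all variables of the blocks that it touches. Create a project $(j,\xi)$ whenever $\xi$ satisfies every constraint in $G_j$. The supporters of this project are the voters in $H_j$.

If some bundle receives no project, the CSP is unsatisfiable and we output the empty list. Otherwise, let $P_0$ be the set of projects created, and put $m_0=|P_0|$. Then $K\le m_0\le Kq^{kg^2}=O(\nu)$.

For a project $p=(j,\xi)$ and a block $B$, define
$$\mu(p,B)=\begin{cases}\ell_B\,\big(U-\varphi(\xi|_B)\big)&\text{if $G_j$ is the leader of }B,\\ \varphi(\xi|_B)&\text{if $G_j$ touches $B$ and is not its leader},\\ 0&\text{otherwise.}\end{cases}$$
Put $f_j=1+(m_0+1)2^{j-1}$ and $E=(m_0+1)^22^K$. The cost of $p$ is
$$c(p)=f_j+E\sum_{w=1}^{L}Q^{w-1}\sum_{i\in R_w}\mu(p,B_{w,i}).$$
Any sum of at most $m_0$ of the numbers $f_j$, with repetitions allowed, is smaller than $E$.

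**Targets.** Call a vector $t=(t_1,\dots,t_n)$ *admissible* if it has the form
$$t_i=\sum_{j:\,i\in H_j}f_j+E\sum_{w=1}^{L}Q^{w-1}t_{i,w},\tag{4}$$
where $t_{i,w}=\ell_{B_{w,i}}U$ for $i\in R_w$, and $t_{i,w}$ is any element of $\{0,\dots,Q-1\}$ for $i\notin R_w$. There are $Q^{(n-r)L}$ admissible vectors. We show that the CSP is satisfiable exactly when some $S\subseteq P_0$ has an admissible utility vector.

**Utilities of a selection.** Call $S\subseteq P_0$ a *selection* if it contains exactly one project of each bundle. For a selection $S$ and a block $B$, put $T_B=\sum_{p\in S}\mu(p,B)$. Then $T_B\le2\ell_BU<2\Delta gU$.

Suppose that $B$ is touched. Let $\xi_0$ be the assignment to $B$ made by the selected project of its leader, and let $\xi_1,\dots,\xi_{\ell_B}$ be those made by the other bundles touching it. Then
$$T_B=\ell_BU+\sum_{h=1}^{\ell_B}\varphi(\xi_h)-\ell_B\varphi(\xi_0).$$
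By Lemma 2,
$$T_B=\ell_BU\iff\text{all selected projects that assign values to $B$ agree on }B.\tag{5}$$
For an untouched block, both sides of (5) hold trivially.

The utility of voter $i$ from $S$ is
$$u_i(S)=\sum_{j:\,i\in H_j}f_j+E\sum_{w=1}^LQ^{w-1}D_{i,w},\qquad D_{i,w}=\sum_{i'\in R_w}\ \sum_{p\in S\cap A_i}\mu(p,B_{w,i'}).\tag{6}$$
Here $0\le D_{i,w}\le\sum_{i'\in R_w}T_{B_{w,i'}}<Q$. So the numbers $D_{i,w}$ are digits in base $Q$.

Now let $i,i'\in R_w$. By (1), a bundle that touches $B_{w,i'}$ has $i$ in its label if and only if $i=i'$. Consequently,
$$D_{i,w}=T_{B_{w,i}}\qquad\text{for all }i\in R_w.\tag{7}$$

**From an assignment to a set.** Suppose that the CSP has a satisfying assignment. For each bundle, take the project given by the restriction of this assignment. These projects form a selection and agree on every block. By (5) and (7), $D_{i,w}=\ell_{B_{w,i}}U$ for all $i\in R_w$. By (6), the utility vector is admissible.

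**From a set to an assignment.** Suppose that $S\subseteq P_0$ has an admissible utility vector $t$. Fix a voter $i$, and let $K_i$ be the number of bundles whose label contains $i$. Reducing $u_i(S)=t_i$ modulo $E$ gives
$$\sum_{(j,\xi)\in S\cap A_i}f_j=\sum_{j:\,i\in H_j}f_j,$$
because both sums are smaller than $E$. Reducing again modulo $m_0+1$ gives $|S\cap A_i|=K_i$. It follows that
$$\sum_{(j,\xi)\in S\cap A_i}2^{j-1}=\sum_{j:\,i\in H_j}2^{j-1}.$$

The right side has $K_i$ ones in binary. A sum of $K_i$ powers of two with a repeated term has fewer than $K_i$ ones. So the terms on the left are distinct, and $S$ contains exactly one project of each bundle whose label contains $i$. This holds for every $i$, and all labels are nonempty. Hence $S$ is a selection.

We may therefore compare the digits in (4) and (6). Together with (7), this gives $T_B=\ell_BU$ for every block $B$. By (5), the selected assignments agree wherever they overlap. Extend them arbitrarily to the untouched blocks. The resulting assignment satisfies every bundle, and hence the CSP.

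**The list and its size.** Every project cost and every entry of an admissible vector is smaller than $EQ^L$. Discard the admissible vectors whose sum is not divisible by $k$, since no set attains them. Apply Lemma 3 to each remaining vector, with $\Lambda=m_0EQ^L$. The resulting list satisfies (b), and each instance is constructed in polynomial time.

By Lemma 1 and (2),
$$Q^L\le q^{(1+\gamma)\nu/r+O(\sqrt\nu)}.$$
Since $n-r\le\gamma r$, the number of admissible vectors is at most
$$q^{\gamma(1+\gamma)\nu+O(\sqrt\nu)}\le q^{2\gamma\nu+O(\sqrt\nu)}.$$
Finally, $1/r\le(1+\gamma)/n$ and (3) give
$$b=O(m_0^3\,2^KQ^L)\le q^{(\gamma+(1+\gamma)^2)\nu/n+O(\sqrt\nu)}\le q^{(1+4\gamma)\nu/n+O(\sqrt\nu)}.$$
This proves (a). ∎

### 3.3 Constant Number of Distinct Votes

The first consequence needs no complexity assumption.

**Theorem 2.** *For every $k\ge2$,*
$$\liminf_{n\to\infty}\frac{e_k(n)}{n}\ge\sigma_k.$$

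*Proof.* Otherwise, there is an $\alpha<\sigma_k\le 1$ such that $e_k(n)<\alpha n$ for infinitely many $n$. Fix any $q$, $\Delta$, and $\gamma\in(0,1)$. Choose such an $n$ that is large enough for Theorem 1.

Each instance in the list has $m=O(\nu)$, and so can be decided in time
$$O(b^{\alpha n}2^{o(m)})\le q^{\alpha(1+4\gamma)\nu+o(\nu)}.$$
Deciding all of them solves the CSP in time $q^{(\alpha+6\gamma)\nu+o(\nu)}$. Since $q$, $\Delta$, and $\gamma$ were arbitrary, $\sigma_k\le\alpha$. This is a contradiction. ∎

We now obtain the main lower bound.

**Theorem 3.** *Assume SETH. For every $\varepsilon\in(0,1)$ there are $k$ and $n_0$ such that, for every constant $\hat n\ge n_0$, the decision version of MPB cannot be solved in time*
$$O\big(b^{(1-\varepsilon)\hat n}\,2^{o(m)}\big),$$
*even on $k$-regular instances with $\hat n$ voters and score $s=kb/\hat n$.*

*Proof.* Choose $k\ge3$ such that $k$-SAT has no $O(2^{(1-\varepsilon/2)\nu})$-time algorithm. Suppose that $\sigma_k\le1-\varepsilon$. Apply the Sparsification Lemma with $\gamma=\varepsilon/8$. Each resulting formula is trivial or a $(k,2,\Delta)$-CSP, and so can be decided in time $O(2^{(1-\varepsilon+\varepsilon/8)\nu})$. This solves $k$-SAT in time $2^{(1-3\varepsilon/4)\nu}\mathrm{poly}(\nu)$, contrary to the choice of $k$.

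Hence $\sigma_k>1-\varepsilon$. By Theorem 2, $e_k(n)>(1-\varepsilon)n$ for all large $n$. ∎

Under the weaker hypothesis ETH, two supporters per project already force a linear exponent.

**Theorem 4.** *Assume ETH. There is a $\rho>0$ such that $e_2(n)>\rho n$ for all sufficiently large $n$. In particular, MPB has no algorithm with running time $f(\hat n)(b+m)^{o(\hat n)}$, for any function $f$, even on 2-regular instances.*

*Proof.* By Theorem 2, it suffices to show that $\sigma_2>0$. Consider a 3-CNF formula on $\nu$ variables, each occurring in at most $\Delta$ clauses. For each clause, create a CSP variable with eight values, describing an assignment to the variables of the clause. A unary constraint requires the clause to be satisfied. For every two clauses that share variables, a binary constraint requires agreement on those variables.

This is a $(2,8,3\Delta+1)$-CSP with at most $\Delta\nu$ variables. If $\sigma_2=0$, it can be decided in time $O(2^{\gamma\nu})$ for every $\gamma>0$. Together with the Sparsification Lemma, this contradicts ETH. ∎

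Thus, under ETH, MPB is not fixed-parameter tractable in $\hat n$, even when the costs and the budget are written in unary.

### 3.4 Extensions

#### The scalable limit

The algorithm of Sreedurga et al. [2022] for constant $\hat n$ and $\delta$ solves an integer program with $\hat n+1$ constraints and coefficients at most $\delta$. For such programs with bounded variables, Eisenbrand and Weismantel [2020] obtained an exponent of $\delta$ that is quadratic in the number of constraints. Chen et al. [2026a; 2026b] recently made it linear. The next result limits what the special structure of MPB can add, even if the degree of the polynomial factor may depend on $\hat n$.

**Corollary 1.** *For constant $\hat n$, MPB can be solved in time $\delta^{\hat n}\,\mathrm{poly}(m,\log b)$. Under SETH, for every $\varepsilon\in(0,1)$ and every sufficiently large constant $\hat n$, it cannot be solved in time $\delta^{(1-\varepsilon)\hat n}\,\mathrm{poly}(m,\log b)$.*

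*Proof.* Divide the costs and the budget by their greatest common divisor. Every utility is then at most $m\delta$, so the dynamic program needs at most $(m\delta+1)^{\hat n}$ entries. For the lower bound, recall that regular instances have $\delta\le b$. Apply Theorem 3 with $\varepsilon/2$, which absorbs the powers of $\log b$. ∎

#### Approximation schemes

**Corollary 2.** *For constant $\hat n$ and a given $\theta\in(0,1)$, a feasible set with minimum utility at least $(1-\theta)OPT$ can be found in time $(1/\theta)^{\hat n}\,\mathrm{poly}(m,\log b)$. Under SETH, for every $\varepsilon\in(0,1)$ and every sufficiently large constant $\hat n$, the exponent of $1/\theta$ cannot be lowered to $(1-\varepsilon)\hat n$.*

*Proof.* The upper bound is the standard knapsack rounding. For a score $s\ge1$, round each project's contribution to utility down to a multiple of $\theta s/m$, but keep its true cost. Cap the rounded utilities at $\lceil m/\theta\rceil$ such multiples. The table now has $O((m/\theta)^{\hat n})$ entries.

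Call $s$ *successful* if the table contains a feasible set whose rounded utilities are all at least $(1-\theta)s$, and regard $0$ as successful. Rounding loses at most $\theta s$ per voter, so every $s\le OPT$ is successful. Binary search finds a successful $s$ such that $s=b$ or $s+1$ is unsuccessful. In both cases, $s\ge OPT$.

For the lower bound, take $\theta=1/(b+1)$. Then $(1-\theta)OPT>OPT-1$, so the returned set is optimal. Apply Theorem 3 with $\varepsilon/2$. ∎

#### Other rules

A *concave welfare rule* maximizes $\sum_i F(u_i(S))$ over feasible sets, where $F$ is strictly increasing and strictly concave. We allow $F(0)=-\infty$, so that $F=\log$ gives the Nash rule. The *leximin rule* maximizes the smallest utility, then the second smallest, and so on.

**Corollary 3.** *Under SETH, the lower bound of Theorem 3 also applies to computing one winning set of the leximin rule or of any concave welfare rule.*

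*Proof.* Every leximin winner is an MPB winner. For a concave welfare rule and a feasible set $S$ in a $k$-regular instance, Jensen's inequality gives
$$\sum_iF(u_i(S))\le nF\big(k\,c(S)/n\big)\le nF(kb/n).$$
Equality holds throughout exactly when $S$ is perfect. So if a perfect set exists, every winning set is perfect. Inspecting one winner therefore decides whether a perfect set exists. ∎

The leximin and Nash winners can be read from the table in Section 2, so the exponent is asymptotically tight for both rules.

## 4 Maxmin PB: A Faster Algorithm for Two Supporters

Theorem 3 uses a number of supporters that depends on $\varepsilon$. We now show that two supporters do not suffice. Let $\omega<2.38$ be the exponent of matrix multiplication [Coppersmith and Winograd, 1990]. The algorithm combines two known techniques: extracting coefficients by evaluation, as in Lokshtanov and Nederlof [2010], and the three-way split of Nešetřil and Poljak [1985] and Williams [2005].

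**Theorem 5.** *Suppose that $\hat n$ is constant and every project appears in at most two distinct votes. Then MPB can be solved in time $O(m\,b^{\omega\hat n/3+C})$, where $C$ is an absolute constant.*

*Proof.* Merge identical votes, so that $n=\hat n$, and delete the projects without supporters. For each $H\subseteq[n]$ of size one or two, consider the projects whose set of supporters is exactly $H$. Let $\Sigma_H$ be the set of subset sums of their costs that are at most $b$. All these sets can be computed in $O(mb)$ steps. Define
$$F_H(X)=\sum_{y\in\Sigma_H}X^y,\qquad \Phi(X_0,\dots,X_n)=\prod_HF_H\Big(X_0\prod_{i\in H}X_i\Big).$$

The coefficients of $\Phi$ are nonnegative, and its degree in each variable is at most $D=n^2b$. In each monomial, the exponent of $X_0$ is the cost of a set of projects, and the exponent of $X_i$ is the utility of voter $i$ from that set. Every feasible set gives such a monomial.

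Fix a score $s\le b$. Put $I_0=\{0,\dots,b\}$ and $I_i=\{s,\dots,D\}$ for $i\in[n]$. Let $Z$ be the sum of the coefficients whose exponent vectors lie in $I_0\times\dots\times I_n$. Then $OPT\ge s$ if and only if $Z>0$.

Let $L_0,\dots,L_D$ be the Lagrange basis polynomials for the points $0,\dots,D$. Let $\psi_i(x)$ be the sum of the coefficients of $L_x$ in the degrees belonging to $I_i$. Interpolating in each variable gives
$$Z=\sum_{x_0,\dots,x_n=0}^{D}\ \prod_{i=0}^n\psi_i(x_i)\prod_HF_H\Big(x_0\prod_{i\in H}x_i\Big).$$

Fix $x_0$, and split the voters into three groups of size at most $\lceil n/3\rceil$. Each factor now depends on the variables of at most two groups. Assign it to a pair of groups that contains those variables. For each pair, form the matrix indexed by the values of the variables in its two groups, whose entries are the products of the assigned factors. The sum over $x_1,\dots,x_n$ is then $\operatorname{tr}(M_{12}M_{23}M_{31})$.

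These matrices have at most $(D+1)^{\lceil n/3\rceil}$ rows and columns. Over all values of $x_0$, computing the traces takes $O(b^{\omega n/3+O(1)})$ arithmetic operations.

The numbers $D!\,\psi_i(x)$ are integers with $O(D\log D)$ bits, computable in time polynomial in $D$. So for constant $n$, all numbers involved have $O(b\log(b+1))$ bits, and exact arithmetic adds only an absolute constant to the exponent.

Trying all scores determines $OPT$. To recover a set, replace each $\Sigma_H$ in turn by a singleton that preserves the answer, and then retrieve a subset with that sum. This takes $O(b)$ further tests. ∎

Together, Theorems 2 and 5 give
$$(\sigma_2-o(1))\,n\ \le\ e_2(n)\ \le\ \frac{\omega}{3}\,n+O(1).$$
Lowering the coefficient $\omega/3$ would therefore improve on the $q^{\omega\nu/3}$ bound of Williams [2005] for binary CSPs of bounded occurrence, by a margin independent of $q$ and $\Delta$.

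## 5 Summary and Future Directions

We have examined how far the algorithms for MPB with few distinct votes can be improved. Under SETH, the optimal exponents of the budget, of the scalable limit, and of the inverse approximation error are all $(1-o(1))\hat n$, when the remaining polynomial factor may depend on $\hat n$. The hard instances have only knapsack votes, and they are also hard for the leximin and Nash rules. With two supporters per project, the exponent of the budget falls to at most $\omega\hat n/3+O(1)$, but remains linear under ETH.

We do not know whether three supporters already force the exponent $(1-o(1))\hat n$. By Theorem 2, they do if $\sigma_3=1$. It also remains open to bound the $o(\hat n)$ term explicitly, and to determine the exact exponent for small values of $\hat n$.

## References

- A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.
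- F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12), 1946.
- K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for Bin Packing and multi-machine scheduling. arXiv:2603.12999, 2026.
- C. Calabro, R. Impagliazzo, and R. Paturi. A duality between clause width and clause density for SAT. In *CCC*, 2006.
- L. Chen, Y. Mao, and G. Zhang. Subset Sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953, 2026a.
- L. Chen, Y. Mao, and G. Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955, 2026b.
- D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9(3), 1990.
- I. Doron-Arad, A. Kulik, and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.
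- F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.
- F. V. Fomin, F. Panolan, M. S. Ramanujan, and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. arXiv:1607.05342, 2016.
- R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
- D. Lokshtanov and J. Nederlof. Saving space by algebraization. In *STOC*, 2010.
- J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26(2), 1985.
- G. Sreedurga, M. R. Bhardwaj, and Y. Narahari. Maxmin participatory budgeting. In *IJCAI*, 2022. arXiv:2204.13923.
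- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3), 2005.
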